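# Learning Typical Constraints in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained linear best-arm identification, a learner knows the rewards and must find the best arm that satisfies an unknown linear constraint. Existing guarantees depend on how close arms come to the constraint boundary, and in a large arm set some arm can come exponentially close. We ask what the problem costs for a *typical* constraint. Let the arms be unit vectors in $\mathbb R^d$ with pairwise distances at least $\rho$ and Gaussian width at most $w$. An adversary chooses the reward and the constraint, and the constraint is then perturbed by Gaussian noise of scale $\sigma\le 1/\log d$. We show that, outside a set of perturbations of probability $p$, the best feasible arm can be identified exactly, with error probability $\delta$, from

$$O\!\left(\frac{w^2}{\sigma^2\rho^4}\left[\frac{d\,\log(d/\delta)}{\log^2 d}+\frac{\log(1/\delta)}{p^2}\right]\right)$$

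samples. The number of arms does not appear. The bound is optimal up to an absolute constant whenever $\rho\le 1/8$ and $C\log(d/\rho)\le w^2\le d$. Our main tool is an isolation inequality that counts the arms that are nearly feasible and nearly optimal. It holds for every ranking of the arms and needs no integrality.

## 1. Introduction

Some decisions have an objective that is easy to write down and a requirement that only people can judge. Lindner et al. (2022) model such decisions as *constrained linear best-arm identification* (CBAI). The learner knows the reward of each arm, takes noisy measurements of a linear constraint, and must name the best feasible arm.

For example, an engineer may have millions of driving controllers, ranked by travel time, and want the fastest one that passengers accept. With so many controllers, some will lie almost exactly on the boundary of what is acceptable, and classifying them is hopeless. But the engineer only needs to classify the winner and the controllers that are faster than it.

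The lower bound $H_{\mathrm{CLB}}$ of Lindner et al. involves exactly these arms. However, there can still be exponentially many of them, and one that is close to the boundary makes $H_{\mathrm{CLB}}$ enormous. So even an algorithm that matches $H_{\mathrm{CLB}}$ on every instance might be useless on almost all of them. This paper therefore asks: *how many samples does it take to find the best feasible arm for a typical constraint?*

Specifically, we use smoothed analysis (Spielman & Teng, 2004). The arms, the reward and the constraint are adversarial, and only the constraint receives a small random perturbation. The learner must still be correct for every constraint. The perturbation enters only the sample count.

**Contributions.** We define the smoothed sample complexity of CBAI (Section 3) and prove a lower bound on it (Section 3.1). We show that few arms are plausible solutions at any given accuracy, which determines the typical size of $H_{\mathrm{CLB}}$ (Section 3.2). We then show that an elimination algorithm matches the lower bound up to an absolute constant (Section 3.3). Finally, we give an arm set for which identification takes polynomially many samples and classification takes exponentially many, and we extend the upper bound to thresholds and several constraints (Section 4).

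## 2. Related Work

Lindner et al. (2022) introduce CBAI and the elimination algorithm ACOL, building on Soare et al. (2014) and Fiez et al. (2019). Their first upper bound involves the random sets of arms that ACOL keeps. Their explicit bounds involve the margins of *all* arms. Other work treats asymptotic optimality (Degenne & Koolen, 2019), the cost of union bounds (Katz-Samuels et al., 2020), and constraints together with unknown rewards (Camilleri et al., 2022). These results express the cost through the gaps of the instance. We determine how large that cost usually is.

Smoothed analyses of contextual bandits perturb the contexts and bound regret (Kannan et al., 2018). Jang et al. (2024) study fixed-confidence identification under a Gaussian prior, for independent arms without constraints.

The closest ideas come from the smoothed analysis of optimization. Beier & Vöcking (2006) consider binary vectors with an arbitrary ranking and a random linear constraint. They bound the *loser gap* and the *feasibility gap*, which are the smallest margins in $H_{\mathrm{CLB}}$. Röglin & Vöcking (2007) extend this to bounded integer vectors. These arguments work coordinate by coordinate and use integrality. We need only Euclidean separation, and we control the number of near-ties at every scale. A bound on the smallest margin alone does not give the optimal rate.

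For *unconstrained* Gaussian maximization, Ota (2026) bounds the diameter of the set of near-maximizers, and Shen (2026) bounds the probability that this set is large. The scale $\sigma\rho^2/w$ already occurs in that setting. Friedlander (2026) bounds stability radii over 0/1 polytopes by translating optimality cones and changing the Gaussian measure. Our proof of Theorem 2 uses the same change of measure, together with an injection in the spirit of Ta-Shma's (2015) proof of the isolation lemma. Our object is the first feasible element of a list, which need not maximize the perturbed function, so these results do not cover it.

## 3. The Smoothed Constrained Best-Arm Identification Problem

Throughout, $d\ge3$, $w\ge1$, $0<\rho\le1$, $\sigma>0$, $0<p\le\frac12$ and $0<\delta\le\frac1{10}$. The vector $g$ is standard Gaussian. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

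**Definition 1.** A *$(d,w,\rho,\sigma)$-smoothed CBAI problem* consists of a finite set $\mathcal X\subset\mathbb R^d$ of unit vectors, a reward parameter $\theta$, and a base constraint $\bar\phi\in\mathbb R^d$, where

$$\|x-y\|\ge\rho\ \text{ for distinct }x,y\in\mathcal X,\qquad \mathbb E\max_{x\in\mathcal X}g^Tx\le w .$$

The unknown constraint parameter is $\phi=\bar\phi+\sigma g$. Arm $x$ is feasible if $\phi^Tx\le0$. Pulling $x$ returns $\phi^Tx$ plus independent $\mathcal N(0,1)$ noise. The goal is to find the feasible arm with the largest reward $\theta^Tx$.

The width is always at most $\min\{\sqrt d,\sqrt{2\log|\mathcal X|}\}$. We assume that the rewards are distinct and write $y\succ x$ if $y$ has the larger reward. Our upper bounds hold for any strict ranking and any 1-sub-Gaussian noise.

To cover the case in which no arm is feasible, we add the zero vector as a dummy answer that is ranked last, and write $\mathcal X_0=\mathcal X\cup\{0\}$. Let $x^*=x^*(\phi)$ be the highest-ranked feasible element of $\mathcal X_0$. The complexity measure of Lindner et al. is

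$$H_{\mathrm{CLB}}(\phi)=\inf_\lambda\ \max_{x\in\mathcal X,\ x\succeq x^*}\frac{\|x\|^2_{A_\lambda^{-1}}}{(\phi^Tx)^2},\qquad A_\lambda=\sum_{x\in\mathcal X}\lambda(x)xx^T,$$

where $\lambda$ ranges over distributions on $\mathcal X$. We use the formula $\|x\|^2_{A^{-1}}=\sup_{b:\,b^Tx\ne0}(b^Tx)^2/b^TAb$, which also covers singular $A$.

An algorithm $\mathcal A$ is *$\delta$-correct* if, for every $\phi\in\mathbb R^d$, it stops with a wrong answer with probability at most $\delta$. Let $T_{\mathcal A}(\phi)$ be the least integer $N$ such that $\mathcal A$ stops within $N$ pulls with probability at least $1/2$. For a function $Y$ of the perturbed constraint, let $Q_p(Y)=\inf\{h:\mathbb P(Y>h)\le p\}$.

**Definition 2 (Smoothed sample complexity).** Let

$$H^*_p=\sup\, Q_p(H_{\mathrm{CLB}}),\qquad N^*_{p,\delta}=\sup\ \inf_{\mathcal A\ \delta\text{-correct}}Q_p(T_{\mathcal A}),$$

where the suprema are over all $(d,w,\rho,\sigma)$-smoothed problems.

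We state all results in terms of

$$\kappa=\frac{w}{\sigma\rho^2},\qquad B_H=\kappa^2\Big(\frac d{\log^2d}+\frac1{p^2}\Big),\qquad B_N=B_H\log\frac1\delta+\frac{\kappa^2d}{\log d}.$$

Here $B_N$ is the expression in the abstract.

### 3.1. Lower Bounds

We begin with what smoothing cannot achieve. The following bound holds even for algorithms that know $\bar\phi$ and $\sigma$.

**Theorem 1 (Smoothed lower bound).** *If $\rho\le1/8$ and $C\log(d/\rho)\le w^2\le d$, then*

$$H_p^*\ge c\,B_H\qquad\text{and}\qquad N^*_{p,\delta}\ge c\,B_N .$$

The proof is in Appendix A.1. It starts from random arms on a sphere, as in the "unit sphere" experiment of Lindner et al. Among the arms that beat $x^*$, the number with margin at most $t/\kappa$ grows exponentially in $t$. Taking $t$ of order $p$ gives the term $1/p^2$. Taking $t$ of order $\log d$ gives polynomially many near-ties, and we append a short vector to each arm so that these ties must be resolved separately.

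In particular, some separation between the arms is necessary, and the exponent in $\rho^{-4}$ cannot be improved.

### 3.2. Counting Plausible Solutions

Suppose that we know every constraint value to accuracy $\eta$. The answers that we cannot yet exclude form the set

$$\mathcal S_\eta(\phi)=\{x\in\mathcal X_0:\ \phi^Tx\le\eta,\ \text{ and }\ \phi^Ty>-\eta\ \text{ for all }y\succ x\}.$$

This set contains $x^*$ and grows with $\eta$. Our upper bounds rest on the following inequality.

**Theorem 2 (Isolation inequality).** *There is an absolute constant $C_0$ such that, for every smoothed problem and every $\eta>0$,*

$$\mathbb E\,|\mathcal S_\eta(\phi)|^{3/4}\le\exp(C_0\kappa\eta).$$

We prove this in Appendix A.2. The key step is that the map $(\phi,x)\mapsto\phi-(4\eta/\rho^2)\,x$ is injective on the pairs with $x\in\mathcal S_\eta(\phi)$. Each plausible solution thus claims its own translated copy of $\phi$. A Gaussian measure has room for only a limited number of such copies.

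Since $|\mathcal S_\eta|\ge1$, the theorem gives $\mathbb P(|\mathcal S_\eta|\ge2)\le C\kappa\eta$. Hence the margins that matter are typically at least of order $1/\kappa$. Using only this fact would bound $H_{\mathrm{CLB}}$ by $C\kappa^2d/p^2$. Using the count at all scales gives the right answer.

**Theorem 3 (Typical size of $H_{\mathrm{CLB}}$).** *For every smoothed problem, $H_{\mathrm{CLB}}(\phi)\le C\,B_H$ with probability at least $1-p$.*

### 3.3. An Algorithm That Matches the Lower Bound

We use a variant of ACOL. It keeps the best answer $\bar x$ that has been certified feasible, and a set $\mathcal U_j$ of undecided arms that beat $\bar x$.

**Arm selection.** Each round uses an exact design whose determinant is locally maximal (Fedorov, 1972; Madan et al., 2019). This avoids an additive rounding cost.

**Round lengths.** The union bound in round $j$ covers only $\mathcal U_j$. The round receives a share $\pi_j$ of the error probability, where $\sum_j\pi_j\le1$. For $j\in\mathbb Z$, put

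$$t_j=\kappa2^{-j},\qquad \omega_j=1+\min\big\{|\log_2(t_j/p)|,\ |\log_2(t_j/\log d)|\big\}.$$

The *tuned weights* are $\pi_1=1/2$ and $\pi_j=2^{-\omega_j}/6$ for $j\ge2$. They sum to at most one because $\sum_{j\in\mathbb Z}2^{-|j-a|}\le3$ for every real $a$.

> **Algorithm 1.** Input: significance $\delta$ and weights $(\pi_j)$.
>
> Set $\mathcal U_1=\mathcal X$ and $\bar x=0$. For $j=1,2,\dots$, while $\mathcal U_j\ne\emptyset$:
>
> 1. Let $r_j=\dim\operatorname{span}\mathcal U_j$ and $N_j=\big\lceil64\,r_j4^j\log\frac{2|\mathcal U_j|}{\delta\pi_j}\big\rceil$.
> 2. Choose $x_1,\dots,x_{N_j}\in\mathcal U_j$, allowing repetition, so that the determinant of $\sum_ix_ix_i^T$ on $\operatorname{span}\mathcal U_j$ is positive and cannot be increased by replacing one $x_i$ with another arm of $\mathcal U_j$.
> 3. Pull these arms and compute a least-squares estimate $\hat\phi_j$ from this round's data.
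> 4. Replace $\bar x$ by the highest-ranked element of $\{\bar x\}\cup\{x\in\mathcal U_j:\hat\phi_j^Tx\le-2^{-j-2}\}$.
> 5. Set $\mathcal U_{j+1}=\{x\in\mathcal U_j: x\succ\bar x,\ |\hat\phi_j^Tx|<2^{-j-2}\}$.
>
> Return $\bar x$.

**Theorem 4 (Smoothed upper bound).** *Algorithm 1 is $\delta$-correct for any weights. With the tuned weights, for every smoothed problem, the following holds with probability at least $1-p$ over $\phi$. With probability at least $1-\delta$ over the observations, the algorithm returns $x^*$ after at most*

$$C\,B_N+C\,d\log(|\mathcal X|/\delta)$$

*pulls. The second term can be dropped if $\sigma\le1/\log d$. With the parameter-free weights $\pi_j=1/(2j^2)$, the same holds after adding $C B_H\log\log(3+\kappa/p)$.*

Appendix A.3 proves Theorems 3 and 4. After the first round, the undecided arms lie in $\mathcal S_{2^{-j}}$. Theorem 2 therefore controls both the dimension of the design and the size of the union bound. Together with Theorem 1, this gives our main result.

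**Corollary 1.** *If $\rho\le1/8$, $C\log(d/\rho)\le w^2\le d$ and $\sigma\le1/\log d$, then $H_p^*=\Theta(B_H)$ and $N^*_{p,\delta}=\Theta(B_N)$, with absolute constants.*

For example, take $w=\sqrt d$, which places no restriction on the width, and fix $p$ and $\delta$. Then

$$H^*_p=\Theta\Big(\frac{d^2}{\sigma^2\rho^4\log^2d}\Big),\qquad N_{p,\delta}^*=\Theta\Big(\frac{d^2}{\sigma^2\rho^4\log d}\Big).$$

## 4. Examples and Extensions

**Identification versus classification.** Let $\mathcal X$ consist of the normalized nonzero vectors in $\{-1,0,1\}^d$. Distinct arms have inner product at most $\sqrt{1-1/d}$, so we can take $\rho=d^{-1/2}$ and $w=\sqrt d$. For fixed $p,\delta$ and $\sigma\le1/\log d$, Theorem 4 finds $x^*$ with $O(d^4/(\sigma^2\log d))$ pulls, whatever the ranking.

On the other hand, for *every* $\phi$, the $2^d$ subset sums of its coordinates lie in an interval of length $\|\phi\|_1$. Subtracting the two closest sums gives an arm with $|\phi^Tx|\le\|\phi\|_1/(2^d-1)$. Classifying that arm takes $\Omega(4^d/\|\phi\|_1^2)$ pulls, by the argument of Lemma 1 below. The explicit upper bounds of Lindner et al. are at least this large.

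**Thresholds and unequal norms.** Suppose the arms lie in the unit ball, feasibility means $\phi^Tx\le\tau$, and pulls measure $\phi^Tx-\tau$. Let both $\phi$ and $\tau$ be perturbed. Map $x$ to $(x,-1)/\sqrt{1+\|x\|^2}$.

This map is a contraction, so by the Sudakov–Fernique inequality it does not increase the width. The sine of the angle between the images of $x$ and $y$ is at least $\|x-y\|/2$. Rescaling the observations only reduces the noise. Hence Theorem 4 applies with parameters $(d+1,w,\rho/2,\sigma)$.

**Several constraints.** Suppose there are $k$ independently perturbed constraints and each pull measures all of them. Replace $\phi^Tx$ by $\max_i\phi_i^Tx$ in the definition of $\mathcal S_\eta$, and treat the estimates in Algorithm 1 likewise.

In the proof of Theorem 2, translate all $k$ parameters by the same vector. The disjointness argument is unchanged, and the density ratio is that of a single constraint with $s\sqrt k$ in place of $s$. Thus Theorems 2 and 4 hold with $\sqrt k\,\kappa$ in place of $\kappa$, where the algorithm and its sample bound use $\delta/k$ in place of $\delta$.

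## 5. Conclusion

After a small perturbation of the constraint, the cost of finding the best feasible arm is governed by the dimension, width and separation of the arm set. We determined this cost up to a constant factor. It can be exponentially smaller than the cost of learning which arms are feasible.

**Limitations and future work.** Our lower bound needs $w^2\ge C\log(d/\rho)$, and the optimal rate may be smaller in fixed dimension. The constant-factor upper bound uses $\kappa$ and $p$ to set the weights, and without them we lose a doubly logarithmic factor. We count samples only, and Algorithm 1 enumerates the arms. Non-Gaussian perturbations and the optimal dependence on the number of constraints remain open.

## A. Proofs

We use three standard facts.

- **Sudakov's inequality** (Vershynin, 2018, Theorem 7.4.1). If a finite set $\mathcal Y$ has pairwise distances at least $r$, then $r\sqrt{\log|\mathcal Y|}\le C\,\mathbb E\max_{y\in\mathcal Y}g^Ty$.
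- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). If $Z$ is an $r$-Lipschitz function of $g$, then $\mathbb Ee^{u(Z-\mathbb EZ)}\le e^{u^2r^2/2}$ for all real $u$.
- **Optimal designs** (Kiefer & Wolfowitz, 1960). A finite set $\mathcal Y$ that spans an $r$-dimensional space carries a distribution $\lambda$ with $\|y\|^2_{A_\lambda^{-1}}\le r$ for all $y\in\mathcal Y$.

### A.1. Lower Bounds

The first lemma is the usual change-of-measure argument (Kaufmann et al., 2016; Lindner et al., 2022), adapted to median stopping times.

**Lemma 1.** *If $\mathcal A$ is $\delta$-correct and $\phi^Tx\neq0$ for all $x\in\mathcal X$, then $T_{\mathcal A}(\phi)\ge\frac16H_{\mathrm{CLB}}(\phi)\log(1/\delta)$.*

*Proof.* Assume $N=T_{\mathcal A}(\phi)<\infty$. Run $\mathcal A$ for exactly $N$ pulls, pulling a fixed arm once it has stopped. Let $N\lambda(x)$ be the expected number of pulls of $x$ under $\phi$. The event that $\mathcal A$ has returned $x^*(\phi)$ by then has probability at least $0.4$ under $\phi$.

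Take an arm $x\succeq x^*(\phi)$, a vector $b$ with $b^Tx\ne0$, and $\alpha>1$. The parameter $\phi'=\phi-\alpha(\phi^Tx/b^Tx)\,b$ reverses the feasibility of $x$, so it has a different solution. The same event therefore has probability at most $\delta$ under $\phi'$. The chain rule and data processing for relative entropy give

$$\frac N2\,\alpha^2(\phi^Tx)^2\,\frac{b^TA_\lambda b}{(b^Tx)^2}\ \ge\ 0.4\log\frac1\delta-\log2\ \ge\ 0.09\log\frac1\delta .$$

Let $\alpha\downarrow1$ and optimize over $b$ and $x$. ∎

**The construction.** Let

$$m=\lfloor w^2/4\rfloor,\qquad \Delta=300\,\sigma\rho^2/\sqrt m\le C/\kappa .$$

The hypothesis of Theorem 1 gives $C'\log(d/\rho)\le m\le d/4$, where we may take the absolute constant $C'$ as large as we like. In particular, $m$ and $d$ exceed any given absolute constant.

Let $\mu$ be the multiple of the uniform measure on the unit sphere of $\mathbb R^m$ that gives mass $q=10^{-3}$ to each cap $\{z':\|z'-z\|<2\rho\}$. Let $\Pi$ be a Poisson process with intensity $\mu$. Call a point of $\Pi$ *kept* if no other point lies at distance less than $2\rho$ from it.

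Let $\mathcal V$ be a set of $L$ unit vectors in $\mathbb R^{d-m}$, which we call *labels*, and let $0<\zeta\le1/2$. We choose $\mathcal V$ and $\zeta$ below, always with $\log(501L)\le m/16$. Give each point of $\Pi$ an independent uniform label. A kept point $z$ with label $v$ yields the arm

$$x=\big(\sqrt{1-\zeta^2}\,z,\ \zeta v\big).$$

These arms are $\rho$-separated unit vectors. Their width is at most $\sqrt m+\zeta\sqrt{2\log L}\le2\sqrt m\le w$. We take $\theta=e_1$, so the arms are ranked by $z_1$ and the rewards are almost surely distinct.

Write $\phi=(\varphi,\psi)\in\mathbb R^m\times\mathbb R^{d-m}$. Then

$$\phi^Tx=\sqrt{1-\zeta^2}\,\varphi^Tz+o_v,\qquad o_v=\zeta\psi^Tv,$$

and we call $o_v$ the *offset* of label $v$. Choose the base $\bar\varphi=\sigma\sqrt m\,e_1$. Call $\varphi=(\varphi_1,\varphi_\perp)$ *regular* if $\varphi_1$ and $\|\varphi_\perp\|$ both lie in $[0.9\sigma\sqrt m,\,1.1\sigma\sqrt m]$. This has probability at least $0.99$.

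**Lemma 2 (Exponential growth).** *For each regular $\varphi$ there is a number $a_0$ such that the sets $D_t=\{z:z_1\ge a_0,\ \varphi^Tz\le t\Delta\}$ satisfy*

$$\mu(D_0)=0.01,\qquad\mu(D_t)\ge0.01\,e^t\quad\text{for }0\le t\le m/16 .$$

*Proof.* Put $\beta=\varphi_1/\|\varphi_\perp\|\in[0.8,1.25]$. Use the coordinates $a=z_1$ and $y=-z_\perp^T\varphi_\perp/\|\varphi_\perp\|$, so that $\varphi^Tz=\|\varphi_\perp\|(\beta a-y)$. Under the uniform distribution on the sphere, $(a,y)$ has density

$$\frac{k+1}{\pi}(1-a^2-y^2)^k,\qquad k=\frac{m-4}2\ge\frac m4,$$

on the unit disc. A cap of radius $2\rho$ whose center lies in this coordinate plane is contained in $\{1-a^2-y^2<4\rho^2\}$, which has probability $(4\rho^2)^{k+1}$. So the total mass of $\mu$ is at least $q(4\rho^2)^{-k-1}$.

Define $a_1>0$ by $(1+\beta^2)a_1^2=1-16\rho^2$. Consider the parallelogram $\{0\le a-a_1\le\rho^2,\ 0\le y-\beta a\le\rho^2\}$. It has area $\rho^4$ and lies within distance $2.5\rho^2$ of $(a_1,\beta a_1)$, so $1-a^2-y^2\ge8\rho^2$ on it. Hence

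$$\mu\{z_1\ge a_1,\ \varphi^Tz\le0\}\ \ge\ q(4\rho^2)^{-k-1}\rho^4(8\rho^2)^k=\tfrac14q\rho^22^k\ \ge\ 1 .$$

By continuity, some $a_0\ge a_1$ gives $\mu(D_0)=0.01$.

On $D_0$ we have $y\ge\beta a_1\ge1/2$ and $1-a^2-y^2\le16\rho^2$. Translate its projection by $(a,y)\mapsto(a,y-h)$, where $h=256\rho^2t/m\le16\rho^2\le1/4$. The image lies in the projection of $D_t$, because $\|\varphi_\perp\|h\le t\Delta$. The translation increases $1-a^2-y^2$ by $h(2y-h)\ge h/2$. It therefore multiplies the density by at least

$$\Big(1+\frac h{32\rho^2}\Big)^k\ge\exp\Big(\frac{kh}{64\rho^2}\Big)\ge e^t .\qquad∎$$

Fix $\phi$ with regular $\varphi$. Let $\mathcal E$ be the event that $\Pi$ has no point in $D_0$. It has probability $e^{-0.01}\ge0.99$.

**Lemma 3.** *Let $0\le t\le m/16$, $\mathcal V'\subseteq\mathcal V$ and $0<\nu\le0.01(e^t-1)|\mathcal V'|/L$. Given $\mathcal E$, the set $D_t$ contains a kept point with label in $\mathcal V'$ with probability at least $1-e^{-\nu}-q\nu$.*

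*Proof.* Given $\mathcal E$, the labeled points form a Poisson process outside $D_0$. By Lemma 2, the set $(D_t\setminus D_0)\times\mathcal V'$ has a subset $R$ of intensity exactly $\nu$. This subset contains a point with probability $1-e^{-\nu}$.

By the Mecke formula (Last & Penrose, 2017, Theorem 4.1), the expected number of points of $R$ that are not kept is the integral over $R$ of the probability that the surrounding cap contains a point. This is at most $q\nu$. ∎

We use two cases of Lemma 3.

- **(i)** Take $t=200p$, $\mathcal V'=\mathcal V$ and $\nu=2p$. The probability is at least $1.26p$.
- **(ii)** Take $t=\log(501L)$, a single label, and $\nu=5$. The probability is at least $0.98$.

**Proof of Theorem 1.** It suffices to prove each term of the bounds separately.

*Step 1: the bound on $H_p^*$.* Let $\mathcal V$ be the standard basis, so that $L=d-m\ge d/2$. Choose $\bar\psi=2\sigma\sqrt{\log d}\,\mathbf 1$ and $\zeta=p\Delta/(4\sigma\sqrt{\log d})$. With probability at least $0.98$, the vector $\varphi$ is regular and all offsets lie in $[0,p\Delta]$. Fix such a $\phi$.

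On $\mathcal E$, every arm with $z_1\ge a_0$ is infeasible, so every such arm is ranked above $x^*$. An arm with $z\in D_t$ also has $\phi^Tx\le(t+p)\Delta$.

Every design has $\|x\|_{A_\lambda^{-1}}\ge1$. So case (i) gives $H_{\mathrm{CLB}}\ge(201p\Delta)^{-2}\ge c\kappa^2/p^2$, with probability at least $0.98\cdot0.99\cdot1.26p>p$ over $\phi$ and the arms.

In case (ii), Markov's inequality shows that, with conditional probability at least $0.96$, at least $L/2$ labels occur among the kept points of $D_t$. For any design $\lambda$, one of these labels, say $v$, has total weight at most $2/L$. Let $x$ be an arm from $D_t$ with this label, and let $b=(0,v/\zeta)$. Then $b^Tx=1$ and $b^TA_\lambda b\le2/L$. Hence

$$H_{\mathrm{CLB}}\ge\frac{L/2}{(t+1)^2\Delta^2}\ge\frac{c\,\kappa^2d}{\log^2d}$$

with probability at least $0.98\cdot0.99\cdot0.96>p$.

In each case, some realization of the arms achieves the stated probability over $\phi$ alone. This proves $H_p^*\ge cB_H$. Lemma 1 then gives $N^*_{p,\delta}\ge cB_H\log(1/\delta)$.

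*Step 2: an instance whose solution has an unusual label.* It remains to prove $N^*_{p,\delta}\ge c\kappa^2d/\log d$. We use the vectors of DeVore (2007). Fix a large absolute integer $K\ge2$, and a prime $P\in[\sqrt d/4,\sqrt d/2]$. Let $\mathcal V\subset\mathbb R^{P^2}\subseteq\mathbb R^{d-m}$ consist of the normalized indicator vectors of the graphs of the polynomials over $\mathbb F_P$ of degree less than $K$. Then $d^{K/3}\le L=P^K\le d^{K/2}$, and distinct labels satisfy

$$0\le v^Tv'\le4K/\sqrt d\le1/2 .$$

Set $t=\log(501L)$, $\xi=t\Delta/\sqrt{\log d}$ and $\zeta=\xi/\sigma$. Choosing $C'$ large after $K$ ensures that $\zeta\le1/2$ and $t\le m/16$. Let $\bar\psi=5\sigma\sqrt{(\log d)/P}\,\mathbf 1$, and write $\psi=\bar\psi+\sigma g'$ and $G_v=v^Tg'$. The offsets are then

$$o_v=\xi\big(5\sqrt{\log d}+G_v\big).$$

The labels are 1-separated. For $K$ large, Sudakov's inequality and Gaussian concentration give $\min_vG_v\le-6\sqrt{\log d}$ with probability at least $0.99$. In that case some label has offset at most $-t\Delta$.

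Fix such a $\phi$ with regular $\varphi$, and apply case (ii) to this label. With conditional probability at least $0.98$, we obtain a feasible arm with $z_1\ge a_0$. Then $x^*$ also has $z_1\ge a_0$. On $\mathcal E$ it has $\varphi^Tz>0$, so its offset must be negative. Since $0.98\cdot0.99\cdot0.98\ge0.95$, we can fix a realization of the arms for which

$$\mathbb P\big(x^*\ne0\text{ and its label has }G_v<-5\sqrt{\log d}\big)\ge0.95.\tag{1}$$

*Step 3: such a label is expensive to find.* Put $\gamma=1/(4K)$ and $N=\lfloor\gamma d/(16K^2\xi^2)\rfloor$. Run any algorithm for exactly $N$ pulls, as in Lemma 1, and condition on $\varphi$ and on its internal randomness. After subtracting known terms, pull $i$ reveals $\xi v_i^Tg'$ plus standard Gaussian noise. The label $v_i$ is determined by the earlier observations.

After $i$ pulls, the posterior of $g'$ is Gaussian, with some mean $\hat g_i$ and covariance $\Sigma_i=(I+\xi^2\sum_{l\le i}v_lv_l^T)^{-1}$. For each label $v$, the process $v^T\hat g_i$ is a martingale that starts at zero. Its increments are conditionally Gaussian, with predictable variances $v^T(\Sigma_{i-1}-\Sigma_i)v$. Let $n_i(v)$ count the pulls with label $v$ among the first $i$. Since $I-(I+B)^{-1}\preceq B$ for positive semidefinite $B$, the variances up to time $i$ sum to

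$$v^T(I-\Sigma_i)v\le\min\Big\{1,\ \xi^2\sum_{l\le i}(v^Tv_l)^2\Big\}\le\min\{1,\ \xi^2n_i(v)+\gamma\}.$$

By the exponential supermartingale bound, a martingale of this kind with total variance at most $V$ ends below $-u$ with probability at most $e^{-u^2/(2V)}$.

Call $v$ *light* at time $i$ if $\xi^2n_i(v)\le\gamma$, and *heavy* otherwise. This is decided before observation $i$, and the light times form an initial segment. Split $v^T\hat g_N$ into its light and heavy increments.

- The light increments of $v$ have total variance at most $2\gamma$. Their sum is below $-\sqrt{\log d}$ for some label with probability at most $Ld^{-K}\le1/d$.
- At most $N\xi^2/\gamma\le d$ labels ever become heavy. For each $h\le d$, the heavy increments of the $h$-th label to become heavy form a martingale with total variance at most 1 (we take it to be zero if there is no such label). One of these $d$ sums is below $-2\sqrt{\log d}$ with probability at most $1/d$.

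So $\min_vv^T\hat g_N\ge-3\sqrt{\log d}$ with probability at least $1-2/d$. Let $\hat v$ be the label of the returned arm, if there is one. Given the data, $G_{\hat v}-\hat v^T\hat g_N$ is a centered Gaussian with variance at most 1. Hence the algorithm returns an arm with $G_{\hat v}<-5\sqrt{\log d}$ within $N$ pulls with probability at most $3/d$. By (1), it returns $x^*$ within $N$ pulls with probability at most $0.05+3/d<0.2$.

If a $\delta$-correct algorithm had $Q_p(T_{\mathcal A})\le N$, this probability would be at least $(1-p)(\frac12-\delta)\ge0.2$. Therefore

$$N^*_{p,\delta}\ge N+1\ge cd/\xi^2\ge c\kappa^2d/\log d .\qquad∎$$

### A.2. Counting Plausible Solutions

**Proof of Theorem 2.** Let $\varepsilon=4\eta/\rho^2$. For $x\in\mathcal X_0$, let $\mathcal K_x=\{\phi:x\in\mathcal S_\eta(\phi)\}$.

*The translates $\mathcal K_x-\varepsilon x$ are pairwise disjoint.* Suppose that $\phi-\varepsilon x=\phi'-\varepsilon y$ with $\phi\in\mathcal K_x$, $\phi'\in\mathcal K_y$ and $x\succ y$. Then $x$ is a unit vector. The number $x^T(x-y)$ equals $\|x-y\|^2/2$ if $y\ne0$, and equals 1 if $y=0$. In both cases it is at least $\rho^2/2$. Thus

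$$\phi'^Tx=\phi^Tx-\varepsilon\,x^T(x-y)\le\eta-2\eta=-\eta .$$

This contradicts $y\in\mathcal S_\eta(\phi')$.

*Change of measure.* Put $s=\varepsilon/\sigma$ and $r^2=w/s$, so that $s^2r^2=sw=4\kappa\eta$. The width of $\mathcal X_0$ is at most $w+1\le2w$. Let $\mathcal C$ be a maximal $r$-separated subset of $\mathcal X_0$. Sudakov's inequality gives $\log|\mathcal C|\le Csw$. Assign to each $x\in\mathcal X_0$ a center $y_x\in\mathcal C$ such that $u_x=x-y_x$ has norm at most $r$.

For the elements $x$ that share a center, the sets $\mathcal K_x-\varepsilon u_x$ are disjoint. Summing their probabilities over all centers, and using the form of the Gaussian density, gives

$$|\mathcal C|\ \ge\ \sum_{x\in\mathcal X_0}\mathbb P(\phi\in\mathcal K_x-\varepsilon u_x)\ =\ \mathbb E\sum_{x\in\mathcal S_\eta(\phi)}\exp\Big(s\,g^Tu_x-\frac{s^2\|u_x\|^2}2\Big)\ \ge\ \mathbb E\big[|\mathcal S_\eta|\,e^{-Y}\big],$$

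where $Y=sZ+s^2r^2/2$ and $Z=\max_x(-g^Tu_x)$.

*Removing the weight.* The function $Z$ is $r$-Lipschitz and has mean at most $4w$. Gaussian concentration gives

$$\mathbb Ee^{3Y}\le\exp\big(12sw+\tfrac92s^2r^2+\tfrac32s^2r^2\big)=e^{18sw}.$$

By Hölder's inequality,

$$\mathbb E|\mathcal S_\eta|^{3/4}\le\big(\mathbb E\,|\mathcal S_\eta|e^{-Y}\big)^{3/4}\big(\mathbb Ee^{3Y}\big)^{1/4}\le e^{Csw}=e^{4C\kappa\eta}.\qquad∎$$

Next, we sum this bound over scales. For $j\in\mathbb Z$, let $M_j=|\mathcal S_{2^{-j}}|$ if this number is at least 2, and let $M_j=0$ otherwise. Recall $t_j$ and $\omega_j$ from Section 3.3.

**Lemma 4.** *With probability at least $1-p$, we have $M_j=0$ whenever $t_j<cp$, and*

$$\sum_j\frac{\omega_j\min\{d,M_j\}}{t_j^2}\le C\Big(\frac d{\log^2d}+\frac1{p^2}\Big),\tag{2}$$

$$\sum_j\frac{\min\{d,M_j\}\log(2+M_j)}{t_j^2}\le C\Big(\frac d{\log d}+\frac1{p^2}\Big).\tag{3}$$

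*Proof.* We have $M_j^{3/4}\le3(|\mathcal S_{2^{-j}}|^{3/4}-1)$. So Theorem 2 gives an absolute constant $C_1\ge1$ such that

$$\mathbb EM_j^{3/4}\le C_1t_j\quad\text{if }t_j\le1,\qquad\mathbb EM_j^{3/4}\le e^{C_0t_j}\quad\text{for all }j .$$

The $j$-th terms of (2) and (3) are both at most $CR_j$, where $R_j=\omega_jt_j^{-2}M_j^{9/8}$. Let $c_1=1/(3C_1)$. We treat three ranges of scales, each with failure probability at most $p/3$.

*Scales with $t_j<c_1p$.* Apply Markov's inequality at the largest such $t_j$. Since $\mathcal S_\eta$ is monotone in $\eta$, all these $M_j$ vanish with probability at least $1-p/3$.

*Scales with $c_1p\le t_j\le1$.* Let $R$ be the sum of $R_j$ over this range. The function $u\mapsto u^{2/3}$ is subadditive, and $1\le\omega_j\le1+|\log_2(t_j/p)|$. Hence

$$\mathbb ER^{2/3}\le\sum_j\omega_jt_j^{-4/3}\,\mathbb EM_j^{3/4}\le C_1\sum_j\omega_jt_j^{-1/3}\le Cp^{-1/3},$$

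with both sums over this range. By Markov's inequality, $R\le Cp^{-2}$ with probability at least $1-p/3$.

*Scales with $t_j>1$.* Here $\sum_j1/t_j\le2$. So, with probability at least $1-p/3$, we have $M_j^{3/4}\le6t_je^{C_0t_j}/p$ throughout this range. This implies

$$M_j\le Cp^{-4/3}e^{C_2t_j}\tag{4}$$

for an absolute constant $C_2\ge1$. Let $t_*=(\log d)/(8C_2)$.

For $1<t_j\le t_*$ we have $\omega_j\le1+\log_2\log d\le Cd^{1/64}$. By (4) and Young's inequality, the sum of $R_j$ over these scales is at most

$$Cp^{-3/2}d^{5/32}\le C(p^{-2}+d^{5/8})\le C(p^{-2}+d/\log^2d).$$

For $t_j>\max\{1,t_*\}$ we use $\min\{d,M_j\}\le d$. Since $\omega_j\le1+|\log_2(t_j/\log d)|$, these scales contribute at most $Cd/\log^2d$ to (2). By (4), their contribution to (3) is at most

$$Cd\sum_{t_j>t_*}\frac{t_j+\log(1/p)}{t_j^2}\le C\Big(\frac d{\log d}+\frac{d\log(1/p)}{\log^2d}\Big).$$

The last fraction is at most $d/\log d$ if $p\ge1/d$, and at most $p^{-2}$ otherwise. ∎

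### A.3. Upper Bounds

**Proof of Theorem 3.** Almost surely, no arm has $\phi^Tx=0$. Partition the arms that appear in $H_{\mathrm{CLB}}$ into the groups

$$\mathcal G_j=\{x\in\mathcal X:\ x\succeq x^*,\ 2^{-j-1}\le|\phi^Tx|<2^{-j}\}.$$

All arms above $x^*$ are infeasible, so $\mathcal G_j\cup\{x^*\}\subseteq\mathcal S_{2^{-j}}$. If $\mathcal G_j=\{x^*\}$, then the next feasible element of $\mathcal X_0$ below $x^*$ also lies in $\mathcal S_{2^{-j}}$. Hence $|\mathcal G_j|\le M_j$ in every case, and $d_j=\dim\operatorname{span}\mathcal G_j\le\min\{d,M_j\}$.

For each nonempty group, let $\lambda_j$ be a Kiefer–Wolfowitz design on $\mathcal G_j$. Set

$$h=\sum_j4^{j+1}d_j,\qquad\lambda=\frac1h\sum_j4^{j+1}d_j\lambda_j .$$

Every $x\in\mathcal G_j$ satisfies $\|x\|^2_{A_\lambda^{-1}}\le h4^{-j-1}\le h(\phi^Tx)^2$. So $H_{\mathrm{CLB}}\le h$. Since $4^j=\kappa^2/t_j^2$, inequality (2) gives $h\le CB_H$. ∎

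The next lemma is the standard exchange argument (Fedorov, 1972; Madan et al., 2019).

**Lemma 5.** *In round $j$, the matrix $A=\sum_ix_ix_i^T$ satisfies $\|x\|^2_{A^{-1}}\le2r_j/N_j$ for all $x\in\mathcal U_j$.*

*Proof.* Work in the span of $\mathcal U_j$, and write $\ell=x^TA^{-1}x$ and $\ell_i=x_i^TA^{-1}x_i$. Replacing $x_i$ by $x$ multiplies the determinant by $(1-\ell_i)(1+\ell)+(x_i^TA^{-1}x)^2$, which is at most 1. Summing over $i$ gives $(N_j-r_j)(1+\ell)+\ell\le N_j$. So $\ell\le r_j/(N_j-r_j+1)$, and the claim follows because $N_j\ge2r_j$. ∎

**Proof of Theorem 4.** *Correctness.* Fix any $\phi$ and condition on the rounds before round $j$. By Lemma 5, each $x\in\mathcal U_j$ satisfies

$$\mathbb P\big(|(\hat\phi_j-\phi)^Tx|\ge2^{-j-2}\big)\le2\exp\Big(-\frac{N_j}{64\,r_j4^j}\Big)\le\frac{\delta\pi_j}{|\mathcal U_j|}.$$

So, with probability at least $1-\delta$, all these errors in all rounds are smaller than $2^{-j-2}$. On this event, induction shows that after each round $j$:

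1. $\bar x$ is feasible;
2. every $y\succ\bar x$ is infeasible or belongs to $\mathcal U_{j+1}$;
3. every $x\in\mathcal U_{j+1}$ has $x\succ\bar x$ and $|\phi^Tx|<2^{-j-1}$.

If the algorithm stops, the first two properties give $\bar x=x^*$.

*Number of pulls.* The three properties imply $\mathcal U_{j+1}\cup\{\bar x\}\subseteq\mathcal S_{2^{-j-1}}$ and $\bar x\notin\mathcal U_{j+1}$. Hence $|\mathcal U_j|\le M_j$ for all $j\ge2$. Each round $j\ge2$ that takes place therefore has

$$N_j\le C\kappa^2\,\frac{\min\{d,M_j\}}{t_j^2}\Big(\log(2+M_j)+\log\frac1\delta+\log\frac1{\pi_j}\Big).$$

Suppose that $\phi$ lies in the event of Lemma 4. Then $M_j$ vanishes for large $j$, so the algorithm stops. The tuned weights have $\log(1/\pi_j)\le C\omega_j$. By (2) and (3), the rounds after the first use at most $CB_N$ pulls in total.

The first round uses at most $Cd\log(|\mathcal X|/\delta)$ pulls. Sudakov's inequality gives $\log|\mathcal X|\le Cw^2/\rho^2$, and $1\le w^2/\rho^2\le\sigma^2\kappa^2$. So the first round uses at most $Cd\sigma^2\kappa^2\log(1/\delta)$ pulls. This is at most $CB_N$ if $\sigma\le1/\log d$.

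Finally, take $\pi_j=1/(2j^2)$. By Lemma 4, every round $j\ge2$ that takes place has $2^j\le\kappa/(cp)$. For these rounds, $\log(1/\pi_j)\le C\log\log(3+\kappa/p)$, and (2) gives the stated additional term. ∎
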